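# A complete single door criterion for networks of dynamic systems with hidden nodes and feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear networks driven by unmeasured noise, Materassi and Salapaka proved that $d$-separation implies Wiener separation, and derived a sufficient "single door" condition for identifying one transfer function. This article extends both results and proves converses. We determine which knock-outs of measured nodes can be simulated from the measured spectrum. The spectra after these knock-outs satisfy new separation relations and yield an identification criterion that strictly extends the single door criterion. If each loop contains an edge known to be strictly causal, the criterion is also necessary: when it fails, no method recovers the transfer function in every network with the given graph. The criterion can be checked in polynomial time.

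## Introduction

Many interconnected systems can be observed but not probed. Their excitations are unknown, some of their signals cannot be measured, and their wiring diagram lists links that may or may not be active. One would like to know which links can nevertheless be identified, and from which signals.

Materassi and Salapaka [1] gave two graphical answers for Linear Dynamic Influence Models. The first is that $d$-separation forces a component of a Wiener filter to vanish. The second is that this component equals the transfer function $Q_{ji}$ if the edge $i\to j$ is the only obstacle to $d$-separation and a condition on the descendants of $j$ holds. Both results hold for every network with the given graph. Neither says what can be done when no separating set is measured.

This article answers that question. To the node $j$ we attach a set of nodes $X_j$, its *hull*. The main result, Theorem 15, states that, in the absence of algebraic loops,

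> $Q_{ji}$ is identifiable if and only if $i\notin X_j$ and $i\to j$ is the only edge from $\{i,j\}$ to a node of $X_j$.

As in [1], nodes may be vector valued. For scalar nodes, the same condition characterizes identifiability with continuous dependence on the spectrum. The hulls also determine which knock-outs can be simulated (Theorem 12) and which edges can be tested for absence (Theorem 13). The sufficiency statements cover all the networks of [1]. Necessity is not established when the hull contains an algebraic loop.

Several methods address the same identification problem. The predictor selection rules of [2] and the multi-output method of Ramaswamy and Van den Hof [3] give sufficient conditions. Jahandari and Materassi [4] obtained necessary and sufficient conditions that do not presuppose the location of the delays, but their necessity holds within single-output prediction methods. Here necessity holds over all methods, and Example 1 identifies a link for which every single-output Wiener filter is biased. The exact conditions of [5], [6] assume known excitations, while [7] uses spectral factorization with every node measured. Other work concerns identifiability for generic parameters [8], [9] or cyclic static models, mainly with non-Gaussian noise [10]. It is also shown in [8] that $d$-separation accounts for all generic conditional independences in the spectrum. The separations obtained here concern spectra after knock-outs and go beyond these.

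The closest statistical result is due to Drton, Foygel and Sullivant [11]. They characterize the static models in which the entire parameter vector is identifiable at every parameter value, and such models are necessarily acyclic. We treat an individual transfer function, in networks that may have feedback, arbitrary hidden nodes and other unidentifiable links.

Several of our tools are adapted from the literature on graphical models. Alternating between ancestral sets and confounded components is the idea of [12], [13], used for acyclic linear models in [14], [15]. In an acyclic graph, the measured part of the hull is the largest $j$-rooted C-tree of [13]. Merging components along loops follows [16], and testing edges after simulated interventions follows [17]. The flow used in the Appendix extends the Laplacian construction of [11].

Section I collects preliminary facts. Sections II and III introduce the models and the problems. Section IV constructs the hull. Section V treats separation, and Section VI treats identification and signal selection. The counterexamples are built in the Appendix.

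## Notation and basic definitions

- Nodes are denoted by their indices. $M_{IJ}$ is a block submatrix, and $\bullet$ stands for all rows or all columns. The $j$-th unit column vector is $\mathbf 1_j$.
- Transfer functions and spectra are real-rational with no poles on the unit circle. $M^*$ is the conjugate transpose on the circle.
- A transfer function is *causal* if it has no poles in $|z|\ge1$, including $\infty$. It is *strictly causal* if it also vanishes at $\infty$.
- $\|M\|_1$ is the sum of the norms of the Laurent coefficients of $M$ on the circle.

## I. Preliminaries

### A. Graphs

A *chain* is a directed path and a *loop* is a directed cycle. Connectivity ignores the direction of edges. A set $Z$ *$d$-separates* two sets if every path between them contains a non-collider in $Z$, or a collider that is not in $Z$ and has no descendant in $Z$.

**Lemma 1** ([18]; see also [1, Sec. V]). *If $Z$ $d$-separates $i$ and $j$, then the ancestors of $\{i,j\}\cup Z$ that lie outside $Z$ can be partitioned into sets $I\ni i$ and $J\ni j$ such that no edge joins $I$ and $J$, and no node of $Z$ has parents in both.*

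### B. Wiener filters and whitening filters

Suppose that $y_j,y_i,y_Z$ have a positive definite joint spectrum with inverse $K$. In the non-causal Wiener filter estimating $y_j$ from $(y_i,y_Z)$, the component acting on $y_i$ is
$$W_{j,[i]|i,Z}=-K_{jj}^{-1}K_{ji}.\tag{1}$$
If it vanishes, $Z$ *Wiener separates* $i$ and $j$. The same definition applies to sets of nodes.

A *whitening filter* of a spectrum $\Psi\succ0$ is a causal $L$ with causal inverse such that $L\Psi L^*=\mathcal I$. It is *normalized* if $L(\infty)$ is lower triangular with positive diagonal.

**Lemma 2.** *Whitening filters exist and are unique up to a constant orthogonal left factor. The normalized one is unique and depends continuously on $\Psi$ in $\|\cdot\|_1$.*

*Proof.* Existence and uniqueness are the spectral factorization theorem [19]. For continuity, consider the Banach space of causal filters with summable impulse response and lower triangular value at $\infty$. Map it by $L\mapsto L^*L$ to the Hermitian functions with summable real coefficients. At a normalized whitening filter $L_0$, the derivative sends $EL_0$ to $L_0^*(E+E^*)L_0$ and is a bijection. The inverse function theorem applies, and filters near $L_0$ remain causally invertible and normalized. ∎

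## II. Linear Dynamic Influence Models and their knock-outs

**Definition 3** ([1]). A Linear Dynamic Influence Model (LDIM) with graph $G$ on the node set $V$ is a system
$$y=Q(z)y+e,$$
where the node signals $y_k$ are vector processes and the spectrum $\Phi_e$ is block diagonal. The block $Q_{kl}$ vanishes unless $l\to k$ is an edge, and it may also vanish on an edge. The LDIM is *well-posed* if every $\mathcal I-Q_{II}$, $I\subseteq V$, is invertible on the unit circle. It is *causally well-posed* if $Q$ and all these inverses are causal.

We assume that $G$ has no self-loops. A self-loop at $k$ can be removed by multiplying the $k$-th equation by $(\mathcal I-Q_{kk})^{-1}$, which changes neither $y$ nor the other equations.

The nodes are divided into *measured* nodes $O$ and *hidden* nodes $H$. The data consist of the spectrum $\Phi$ of $y_O$, which is assumed positive definite on the circle.

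**Definition 4.** We consider two classes of networks.

- **(N)** All well-posed LDIMs with graph $G$. In this class no edge is called delayed.
- **(C)** All causally well-posed LDIMs with graph $G$ whose transfer functions are strictly causal on a prescribed set of *delayed* edges.

An *algebraic loop* is a loop of $G$ with no delayed edge.

All results below hold for either class. The two results to be extended are the following.

**Theorem 5** (Materassi and Salapaka [1]).

1. *In a well-posed LDIM, $d$-separation implies Wiener separation.*
2. *Suppose that $j$ lies on no loop, that $Z$ contains no descendant of $j$, and that $Z$ $d$-separates $i$ and $j$ once the edge $i\to j$ is deleted. If $(y_i,y_j,y_Z)$ has a positive definite spectrum, then $Q_{ji}=W_{j,[i]|i,Z}$.*

The statement of part 2 in [1] excludes only a self-loop at $j$, but its proof uses the hypothesis given here. That hypothesis is needed: for $i\to j\rightleftarrows h$ and $Z=\emptyset$, the filter equals $Q_{ji}/(1-Q_{jh}Q_{hj})$.

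**Definition 6.** To *knock out* $S\subseteq O$ is to delete all edges into $S$ and replace $e_S$ by independent white noise of unit covariance. The resulting graph, measured spectrum and Wiener filters are denoted by $G^S$, $\Phi^S$ and $W^S$.

Eliminating the hidden signals gives $Ay_O=\varepsilon$, where
$$A=\mathcal I-Q_{OO}-Q_{OH}(\mathcal I-Q_{HH})^{-1}Q_{HO},\qquad \varepsilon=e_O+Q_{OH}(\mathcal I-Q_{HH})^{-1}e_H .$$
The spectrum of $\varepsilon$ is $\Omega=A\Phi A^*\succ0$. Call a chain *unmeasured* if all its internal nodes are hidden.

**Lemma 7.**

1. *Every $A_{FF}$, $F\subseteq O$, is invertible on the circle. In class (C), $A$ and $A_{FF}^{-1}$ are causal.*
2. *The block $(\mathcal I-A)_{kl}$ vanishes unless there is an unmeasured chain from $l$ to $k$ (a loop if $k=l$). It equals $Q_{kl}$ if the edge $l\to k$ is the only such chain. In class (C), it vanishes at $\infty$ if every such chain contains a delayed edge.*
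3. *For $k\ne l$, $\Omega_{kl}=0$ unless some hidden node has unmeasured chains to both $k$ and $l$.*

*Proof.* $A_{FF}$ is a Schur complement, so its inverse is a block of $(\mathcal I-Q_{F\cup H,F\cup H})^{-1}$. This gives part 1. At each point of the circle, and at $\infty$ in class (C), $(\mathcal I-Q_{HH})^{-1}$ is a polynomial in $Q_{HH}$. An off-diagonal block of it can therefore be nonzero only if a chain of nonzero blocks in $H$ joins the two nodes. Parts 2 and 3 follow. ∎

For $F=O\setminus S$, put
$$P_F=A_{FF}^{-1}A_{F\bullet}=[\,\mathcal I\;\;-T_F\,],$$
with columns ordered as $(F,S)$. A knock-out of $S$ leaves the equations $A_{F\bullet}y_O=\varepsilon_F$ intact. Hence
$$\Phi^S_{SS}=\mathcal I,\qquad \Phi^S_{FS}=T_F,\qquad \Phi^S_{FF}=T_FT_F^*+P_F\Phi P_F^*.\tag{2}$$
Given $\Phi$, knowing $\Phi^S$ is thus the same as knowing $P_F$.

## III. Problem formulations: simulated knock-outs and identification of a transfer function

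Fix $G$, $O$, the class and the node dimensions. A quantity is *identifiable* if it has the same value in any two networks of the class that have the same $\Phi$. Throughout, $i\to j$ is an edge of $G$ with $i,j\in O$. We call $Q_{ji}$ *continuously identifiable* if, for networks in the class, $\|\Phi_n-\Phi\|_1\to0$ implies $Q^n_{ji}\to Q_{ji}$ uniformly on the circle. This property implies identifiability.

**Problem 1.** Determine the sets $S$ for which $\Phi^S$ is identifiable, and the edges for which $\Phi$ decides whether $Q_{ji}=0$.

**Problem 2.** Determine when $Q_{ji}$ is identifiable, and compute it from $\Phi$ when it is.

## IV. Graphical manipulations

A *hidden edge* is an edge whose tail is hidden. An edge with both ends in $X\subseteq V$ is *binding in $X$* if it is a hidden edge or lies on an algebraic loop contained in $X$.

**Definition 8.** A set $X\ni j$ is *tied to $j$* if each of its other nodes has a chain to $j$ inside $X$, and $X$ is connected by its binding edges. A union of sets tied to $j$ is tied to $j$. The largest such set is the *hull* $X_j$.

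Call a set *closed* if it contains the hidden parents of all its nodes. An unmeasured chain that ends in a closed set lies in that set, except possibly for a measured first node.

**Lemma 9.** *Start from $X=V$ and alternate the following steps until neither changes $X$.*

- **(M1)** *Keep $j$ and the nodes that have a chain to $j$ inside $X$.*
- **(M2)** *Keep the nodes connected to $j$ by edges binding in $X$.*

*Every set produced is closed, and the last one is $X_j$. The running time is $O(n(n+m))$ for $n$ nodes and $m$ edges.*

*Proof.* A hidden parent of a retained node is retained by either step, so the sets are closed. Neither step removes a node of a set tied to $j$, and the final set is itself tied to $j$. There are at most $n$ rounds. Each takes linear time, using strongly connected components to find the binding edges. ∎

Both steps can also be carried out on the data.

**Lemma 10.** *For $F=O\cap X_j$, the filter $P_F$ can be computed from $\Phi$. If $\|\Phi_n-\Phi\|_1\to0$, the corresponding filters converge uniformly on the circle.*

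*Proof.* Initially $P_O=\mathcal I$. Suppose that one step takes $X$ to $X'$. Write $F=O\cap X$, $F'=O\cap X'$ and $F''=F\setminus F'$, and suppose that $P_F$ is known.

*Step (M1).* An unmeasured chain from $F''$ to $F'$ would lie in $X$, and its first node would then have a chain to $j$ in $X$. There is no such chain, so $A_{F'F''}=0$. Therefore
$$P_{F'}=(P_F)_{F'\bullet}.\tag{3}$$

*Step (M2), class (C).* Unmeasured chains from a hidden node to both $F'$ and $F''$ would consist of edges binding in $X$ and would join the two sets. Hence $\Omega_{F'F''}=0$.

Take the strongly connected components of the graph of non-delayed edges in $X$, in topological order. Their intersections with $F$ partition $F$ into ordered groups. Every edge within a component is binding, so each group lies in $F'$ or in $F''$. List the coordinates of $y_F$ group by group. By Lemma 7, $A_{FF}(\infty)$ is block lower triangular with respect to the groups.

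Let $L$ be the normalized whitening filter of the known spectrum
$$P_F\Phi P_F^*=A_{FF}^{-1}\Omega_{FF}A_{FF}^{-*}.$$
Let $R$ be the normalized whitening filter of $\Omega_{FF}$. By uniqueness, $R$ is the direct sum of the filters for $F'$ and $F''$. The product $RA_{FF}$ also whitens $P_F\Phi P_F^*$, so
$$L=URA_{FF}$$
for a constant orthogonal $U$. Evaluation at $\infty$ shows that $U$ is block lower triangular. Since it is orthogonal, it is block diagonal. Thus
$$N:=(LP_F)_{F'\bullet}=U_{F'F'}R_{F'F'}A_{F'\bullet},\qquad P_{F'}=(N_{\bullet F'})^{-1}N.\tag{4}$$

*Step (M2), class (N).* Now $A_{FF}(z)$ is block lower triangular at every frequency. Use the inverse Cholesky factors at that frequency as $L$ and $R$. Then $U$ is unitary and block lower triangular, and (4) follows as before.

In class (C), all operations are continuous in $\|\cdot\|_1$, by Lemma 2 and the continuity of products and inverses. In class (N), they are continuous matrix operations applied at each frequency. ∎

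## V. Relation between $d$-separation and Wiener separation after knock-outs

All the necessity statements come from the next lemma, which holds for every graph.

**Lemma 11.** *Let $Y\ni j$ be connected by its hidden edges, and let each of its other nodes have a chain to $j$ inside $Y$.*

1. *If $l\in Y\setminus\{j\}$ is measured, there are two networks with the same $\Phi$ whose spectra $\Phi^S$ differ whenever $l\in S$ and $j\notin S$.*
2. *If $i\in Y$, or $i$ has a child in $Y\setminus\{j\}$, there are two networks with the same $\Phi$ such that $Q_{ji}=0$ in exactly one of them.*
3. *If $j$ has a child in $Y$, there are two networks with the same $\Phi$ and different $Q_{ji}$.*
4. *Under the hypothesis of part 2 or part 3, $Q_{ji}$ is not continuously identifiable for scalar nodes.*

*All the networks used are strictly causal and causally well-posed, with $\Phi_e\succ0$. In parts 1–3, the measured nodes are scalar and the hidden nodes have dimension at most two. The hidden nodes are also scalar if none of them lies on a loop inside $Y$.*

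*Proof.* See the Appendix. ∎

These networks belong to both classes, whichever edges are delayed. Their node dimensions can be increased by appending independent white noise components.

Call $S\subseteq O$ *admissible* if $S\cap X_k=\emptyset$ for every $k\in O\setminus S$.

**Theorem 12** (Separation after knock-outs).

1. *If $S$ is admissible, then $\Phi^S$ can be computed from $\Phi$. For disjoint $I,Z,J\subseteq O$, if $Z$ $d$-separates $I$ and $J$ in $G^S$, then $Z$ Wiener separates them in this computed spectrum.*
2. *Suppose that $G$ has no algebraic loop. Then $\Phi^S$ is identifiable for all node dimensions if and only if $S$ is admissible.*

*Proof.* Let $S$ be admissible. Then $F=O\setminus S$ is the union of the sets $F_k=O\cap X_k$, $k\in F$. Stack the filters $P_{F_k}$ given by Lemma 10 into a matrix $N$. Since the $F_k$ cover $F$, we have $N=EA_{F\bullet}$ with $E$ of full column rank at every frequency. Hence
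$$P_F=(N_{\bullet F}^*N_{\bullet F})^{-1}N_{\bullet F}^*N,$$
and (2) gives $\Phi^S$. The knocked-out network is a well-posed LDIM with graph $G^S$, so Theorem 5(1) applies to it.

For the converse in part 2, take $k\notin S$ and $l\in S\cap X_k$. Apply Lemma 11(1) to $Y=X_k$, with $k$ in place of $j$. ∎

The empty set is admissible and gives the separation theorem of [1]. Another admissible set is
$$S_j=O\setminus X_j.$$
Indeed, if $k\in X_j$, then $X_k\cup X_j$ is tied to $j$, so $X_k\subseteq X_j$. This one knock-out provides a test for the absence of an edge into $j$ whenever any test valid for all networks exists.

**Theorem 13** (Completeness for edge tests). *Suppose that $X_j$ contains no algebraic loop. Then $\Phi$ decides whether $Q_{ji}=0$, for all node dimensions, if and only if $i\notin X_j$ and $j$ is the only child of $i$ in $X_j$. In that case, $Q_{ji}=0$ exactly when the empty set Wiener separates $i$ and $j$ in $\Phi^{S_j}$.*

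*Proof.* Necessity is Lemma 11(2). For sufficiency, write $X=X_j$ and $S=S_j$. Since $X$ is closed, the knocked-out network satisfies
$$y_X=(\mathcal I-Q_{XX})^{-1}(Q_{XS}y_S+e_X).$$
Here $i\in S$, and $Q_{ji}$ is the only block of $Q_{Xi}$ that can be nonzero. Therefore
$$\Phi^S_{ji}=[(\mathcal I-Q_{XX})^{-1}]_{jj}\,Q_{ji}.$$
The first factor is invertible by well-posedness on $X$ and on $X\setminus\{j\}$. ∎

## VI. Identification of individual transfer functions

We begin with a criterion that allows algebraic loops. Let $C_j$ be the set of nodes connected to $j$ by hidden edges inside $X_j$. This set is closed. It equals $X_j$ if the hull contains no algebraic loop.

**Theorem 14** (Single door criterion after a knock-out). *Assume that*

- **B1.** *$j$ has no child in $X_j$;*
- **B2.** *$i\notin C_j$, and $j$ is the only child of $i$ in $C_j$.*

*Then $Q_{ji}$ is continuously identifiable for all node dimensions, and*
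$$Q_{ji}=W^{S_j}_{j,[i]\,|\,O\setminus\{j\}}.\tag{5}$$
*The hypotheses of Theorem 5(2) imply B1 and B2 for $O=\{i,j\}\cup Z$.*

*Proof.* Put $F=O\cap X_j$ and $S=S_j$. The inverse of $\Phi^S$ is
$$K=A_{F\bullet}^*\Omega_{FF}^{-1}A_{F\bullet}+\operatorname{diag}(0_F,\mathcal I_S).$$
By B1 and closedness, no unmeasured chain or loop leads from $j$ to $F$. Thus $A_{jj}=\mathcal I$, and $A_{kj}=0$ for all other $k\in F$. By Lemma 7(3), $\Omega_{FF}$ is block diagonal with respect to $F\cap C_j$ and its complement. Consequently
$$K_{j\bullet}=\sum_{k\in F\cap C_j}(\Omega_{FF}^{-1})_{jk}A_{k\bullet}.$$
An unmeasured chain from $i$ to $C_j$ has its second node in $C_j$. By B2 this node is $j$, which is measured, so the chain is the edge $i\to j$. Hence $A_{ji}=-Q_{ji}$, and $A_{ki}=0$ for all other $k\in F\cap C_j$. We obtain
$$K_{jj}=(\Omega_{FF}^{-1})_{jj},\qquad K_{ji}=-K_{jj}Q_{ji}.$$
Now (1) gives (5). Continuity follows from Lemma 10 and (2).

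For the last assertion, B1 holds because $j$ lies on no loop. Apply Lemma 1 to the graph without the edge $i\to j$. Deleting this edge does not change the ancestors of $\{i,j\}\cup Z$, and they include $X_j$. Let $J^+$ consist of $J$ and the children of $J$ in $Z$.

Consider a hidden edge $h\to k$ inside $X_j$. Since $h\notin Z$, Lemma 1 shows that $h\in J^+$ if and only if $k\in J^+$. Hence $C_j\subseteq J^+$. Finally, $i\notin J^+$, and no edge other than $i\to j$ leads from $i$ to $J^+$. This gives B2. ∎

We can now state the main result.

**Theorem 15** (Complete single door criterion). *Suppose that $X_j$ contains no algebraic loop. The following are equivalent.*

1. *$i\notin X_j$, and $i\to j$ is the only edge from $\{i,j\}$ to a node of $X_j$.*
2. *$Q_{ji}$ is continuously identifiable for all node dimensions.*
3. *$Q_{ji}$ is identifiable when the measured nodes are scalar and the hidden nodes have dimension two.*
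4. *$Q_{ji}$ is continuously identifiable when all nodes are scalar.*

*When they hold, $Q_{ji}$ is given by (2)–(5). If no hidden node lies on a loop inside $X_j$, they are also equivalent to identifiability for scalar nodes.*

*Proof.* Since $C_j=X_j$, statement 1 is B1 together with B2. It implies statement 2 by Theorem 14, and statement 2 implies the remaining identifiability statements. If statement 1 fails, then $Y=X_j$ satisfies the hypothesis of part 2 or part 3 of Lemma 11. That lemma refutes statements 3 and 4. Under the additional assumption, it also refutes identifiability for scalar nodes. ∎

**Example 1** (Confounding and feedback with no separating set). Let $O=\{i,j,k,m\}$, with edges
$$i\rightleftarrows j,\qquad k\rightleftarrows m,\qquad m\to j,$$
where $j\to i$ and $m\to k$ are delayed. Add hidden nodes $g_1,\dots,g_r$ with children $i,k$, and hidden nodes $h_1,\dots,h_r$ with children $k,j$.

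Step (M2) removes $m$. Step (M1) then removes $k$, and step (M2) removes $i$ and the $g_a$. Thus $X_j=\{j,h_1,\dots,h_r\}$, and $Q_{ji}$ is identifiable from four signals.

Now delete the two delayed edges. The hull is unchanged, so the conclusion holds in class (N), with no information about delays. Yet no measured set blocks both
$$i\leftarrow g_a\to k\to m\to j\qquad\text{and}\qquad i\leftarrow g_a\to k\leftarrow h_b\to j.$$
Theorem 5(2) would require measuring all the $g_a$ or all the $h_b$. For $r=1$, unit gains and unit white noises, the bias $W_{j,[i]|i,Z}-Q_{ji}$ equals
$$\tfrac12,\ -\tfrac15,\ -\tfrac17,\ -\tfrac15\qquad\text{for}\qquad Z=\emptyset,\ \{k\},\ \{m\},\ \{k,m\}.$$
The same two paths show that Theorem 13 tests an edge that $d$-separation in $G$ cannot test.

**Example 2** (Why statement 4 requires continuity). Let $O=\{i,m,k,j\}$, with hidden nodes $f,g,h$ and edges
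$$i\to j,\quad k\to j,\quad m\rightleftarrows h,\quad h\to k,\quad i\leftarrow g\to m,\quad k\leftarrow f\to j,$$
all delayed. The hull is the whole graph, so the criterion fails. Nevertheless, $\Phi$ determines $Q_{ji}$ among scalar networks with $\Phi_e\succ0$.

To see this, let $(\beta_i,\beta_m)$ be the Wiener filter of $y_k$ from $(y_i,y_m)$. The corresponding filter of $y_j$ is $(Q_{ji}+Q_{jk}\beta_i,\;Q_{jk}\beta_m)$. These determine $Q_{ji}$ unless $\beta_m=0$ and $\beta_i\ne0$.

In that exceptional case $Q_{kh}\neq0$, so the $(h,m)$ entry of the inverse spectrum of $(y_i,y_m,y_h)$ vanishes. This means that $Q_{hm}=-\kappa Q_{mh}^*$ for a positive function $\kappa$. The strictly causal product $Q_{hm}Q_{mh}=-\kappa|Q_{mh}|^2$ has mean zero on the circle. Hence $Q_{mh}=Q_{hm}=0$, which gives $\beta_i=0$, a contradiction.

### Selection of the measured signals

Theorem 15 checks a proposed set of sensors in polynomial time. Finding a smallest set is harder. A related hardness result for the design of interventions appears in [20].

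**Proposition 16.** *Given an acyclic graph, a measured set, a set of candidate nodes and an integer $b$, it is NP-complete to decide whether measuring at most $b$ candidates makes $Q_{ji}$ identifiable.*

*Proof.* Membership in NP follows from Lemma 9 and Theorem 15. For hardness, take an instance of vertex cover and start from the edge $i\to j$.

For each vertex $u$, add a measured node $x_u\to j$ and a candidate $h_u$ with children $x_u,j$. For each edge $\{u,v\}$, add measured nodes $a\to x_u$ and $a'\to x_v$. Also add three hidden non-candidates with children $\{i,a\}$, $\{a,a'\}$ and $\{a',j\}$.

If $h_u$ is measured, then $x_u$ meets no hidden edge, so neither $x_u$ nor $a$ is in $X_j$. Measuring a vertex cover therefore breaks every path of hidden edges between $i$ and $j$ in the hull. If instead $h_u$ and $h_v$ are both hidden for some edge $\{u,v\}$, then the nodes introduced for $u$, $v$ and $\{u,v\}$ form, with $i$ and $j$, a set tied to $j$. Thus $i\notin X_j$ exactly when the measured candidates form a vertex cover. The rest of the criterion holds because $i\to j$ is the only edge leaving $i$ or $j$. ∎

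## VII. Conclusion

When each loop contains a known delay, the hulls determine which knock-outs can be simulated, which edges can be tested and which transfer functions can be identified from the measured spectrum. When a hull contains an algebraic loop, Theorem 14 remains sufficient and Lemma 11 gives necessary conditions. An exact criterion for that case is left open.

## Appendix

### Proof of Lemma 11

The idea is to build a combination of the signals in the $j$-th equation that is uncorrelated with every measured signal. Adding it to that equation, or subtracting it, then gives the same measured spectrum.

Write $Y^\circ=Y\setminus\{j\}$. In part 3 we may assume that part 2 does not apply. Two cases use an *extra edge* $s\to c$ with $c\in Y^\circ$ and a small gain $\gamma>0$: take $s=i$ in part 2 when $i\notin Y$, and $s=j$ in part 3. In the remaining cases, omit all terms involving $s$, $c$ and $\gamma$.

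**Step 1: a flow on a spanning tree.** For $k\in Y^\circ$, let $k\to\alpha(k)$ be the first edge of a shortest chain from $k$ to $j$ in $Y$. In particular, $\alpha(i)=j$ if $i\in Y$. The $\alpha$-edges form a tree. Those with hidden tails therefore extend to a spanning tree $\mathcal T$ of $Y$ that consists of hidden edges.

Assign a real number $f_{kl}$ to each edge $l\to k$ of $\mathcal T$, and set $f_{kl}=0$ otherwise. Put
$$t_l=\sum_kf_{kl},\qquad \sigma_l=t_l-\sum_pf_{lp}.$$
Then $t$ vanishes on measured nodes. The map $f\mapsto(\sigma_l)_{l\in Y^\circ}$ is a linear bijection, as one sees by solving from the leaves of $\mathcal T$ towards $j$. So all these $\sigma_l$ are positive on a nonempty open set of $f$.

Define a matrix $\Lambda$ on $Y$ by $\Lambda_{kl}=f_{kl}/t_l$ for hidden $l$, and by $\Lambda_{\alpha(l)l}=1$ for measured $l\in Y^\circ$. All other entries are zero.

If $f$ is the indicator of the hidden $\alpha$-edges, then $t_l=1$ for each hidden $l$, and all principal minors of $\mathcal I-\Lambda$ equal one. These quantities are therefore nonzero rational functions of $f$. Choose $f$ in the above open set so that none of them vanishes. Then $\sigma>0$ on $Y^\circ$, all principal minors of $\mathcal I-\Lambda$ are nonzero, and
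$$\sum_{k\in Y}\Lambda_{kl}=1,\qquad t_l-\sum_p\Lambda_{lp}t_p=\sigma_l\qquad(l\in Y^\circ).\tag{6}$$

**Step 2: removing loops for parts 1–3.** We construct an acyclic graph $\Gamma$ that contains the $\alpha$-edges and satisfies the hypotheses on $Y$.

If no hidden node lies on a loop inside $Y$, let $\Gamma$ consist of the $\alpha$-edges and $\mathcal T$. A loop in $\Gamma$ would contain only measured nodes, hence only $\alpha$-edges, which is impossible.

Otherwise, give each hidden node $h\in Y$ a hidden twin $h'$, and put $k'=k$ for measured $k$. Let $\Gamma$ consist of the $\alpha$-edges and of an edge $h'\to k'$ for each edge $h\to k$ of $\mathcal T$. This graph has the required properties.

- It is acyclic, because the twins span a forest, no edge leads from an original node to a twin, and the original nodes span only $\alpha$-edges.
- Every node has a chain to $j$, because $\mathcal T$ contains the hidden $\alpha$-edges.
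- It is connected by hidden edges. The copy of $\mathcal T$ spans the twins and the measured nodes, and each original hidden node is joined to a measured node by hidden $\alpha$-edges.

Stacking $y_h$ and $y_{h'}$ turns a scalar network using these edges into a network on $G$.

For Step 3, let $Y$ denote the node set of $\Gamma$, and apply Step 1 within $\Gamma$.

**Step 3: two networks with the same spectrum.** Choose positive integers $\tau_k$ that increase strictly along the edges of $\Gamma$. Define
$$Q_{kl}=\Lambda_{kl}z^{\tau_l-\tau_k}\quad(k,l\in Y^\circ),\qquad Q_{cs}=\gamma z^{-\tau_c},\qquad Q_{ji}=q,$$
with all other entries zero. The strictly causal function $q$ is chosen below. Let $\Phi_e=D$ be constant and diagonal, with entries $\sigma_k$ on $Y^\circ$ and $1$ elsewhere.

Define a row $w$ and a column $\hat t$, both zero outside $Y^\circ$, by
$$w_k=z^{\tau_k-\tau_j},\qquad \hat t_k=t_kz^{\tau_j-\tau_k}.$$
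Put $v=w(\mathcal I-Q)$. By (6),
$$v_l=\Lambda_{jl}z^{\tau_l-\tau_j}\quad(l\in Y^\circ),\qquad v_s=-\gamma z^{-\tau_j},\qquad(\mathcal I-Q)\hat t=Dw^*,\tag{7}$$
and the other entries of $v$ vanish. Note that $v$ is strictly causal and does not depend on $q$.

Let $Q^\pm=Q\pm\mathbf 1_jv$ and $M=(\mathcal I-Q)^{-1}$. We have $\mathcal I-Q^\pm=(\mathcal I\mp\mathbf 1_jw)(\mathcal I-Q)$ and $w\mathbf 1_j=0$. Hence
$$(\mathcal I-Q^\pm)^{-1}=M(\mathcal I\pm\mathbf 1_jw).\tag{8}$$
By (7) and (8), the spectra of the two networks are
$$M\bigl(D+(wDw^*)\mathbf 1_j\mathbf 1_j^T\bigr)M^*\ \pm\ \bigl(\hat t\,\mathbf 1_j^TM^*+M\mathbf 1_j\hat t^*\bigr).$$
Their measured blocks agree because $\hat t_O=0$.

In parts 1 and 2, the networks are acyclic and hence causally well-posed. In part 3 they are acyclic at $\gamma=0$. For small $\gamma$, their principal minors therefore have no zeros in $|z|\ge1$.

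*Part 1.* Take $q=0$. Then $M\mathbf 1_j=\mathbf 1_j$, and
$$u^\pm:=(\mathcal I-Q^\pm)^{-1}\mathbf 1_l=M\mathbf 1_l\pm w_l\mathbf 1_j.$$
Let $l\in S$, $j\notin S$ and $F=O\setminus S$. Since $(\mathcal I-Q^\pm)u^\pm$ vanishes outside $S$, eliminating the hidden entries gives $u_F^\pm=T_F^\pm u_S^\pm$. The two vectors agree on $S$ and differ at $j$. Thus $T_F^+\ne T_F^-$, and the spectra $\Phi^S$ differ by (2).

*Part 2.* By (7), $v_i\ne0$, because either $s=i$ or $\Lambda_{ji}=1$. Take $q=v_i$. Then $Q^-_{ji}=0$ and $Q^+_{ji}=2v_i\ne0$.

*Part 3.* Here $v_i=0$ and $v_j\ne0$. Take $q=z^{-1}$. Remove the self-loops $Q^\pm_{jj}=\pm v_j$ by dividing the $j$-th equation by $1\mp v_j$. For small $\gamma$, this preserves the signals, strict causality, causal well-posedness and the positive diagonal noise spectrum. The resulting transfer functions on $i\to j$ are $z^{-1}/(1\mp v_j)$, and they differ.

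**Step 4: scalar networks.** For part 4, return to the original set $Y$ and apply Step 1 without Step 2. Let $\iota=\sqrt{-1}$. We will realize the flow at the frequencies $z=\pm\iota$ and concentrate the perturbation there.

Let $\mathcal Z$ be the finite set of complex numbers $\zeta$ at which some principal minor of $\mathcal I-\zeta\Lambda$ vanishes. It contains neither $0$ nor $1$. We first construct a real polynomial $\varphi$ in $z^{-1}$ such that
$$\varphi(\infty)=0,\qquad\varphi(\pm\iota)=1,\qquad\varphi(z)\notin\mathcal Z\quad\text{for }|z|\ge1.\tag{9}$$

Put $p(u)=-u^2+\delta u(1+u^2)$. For $-1\le\theta\le1$,
$$p(\iota\theta)=\theta^2+\iota\delta\theta(1-\theta^2).$$
The only real points of this curve are $0$ and $1$, so it avoids $\mathcal Z$ for small $\delta>0$. Hence $p$ avoids $\mathcal Z$ on an open neighborhood $\mathcal U$ of the segment $[-\iota,\iota]$.

For $0<r<1$, the function $\arctan(r\zeta)/\operatorname{artanh}r$ fixes $0$ and $\iota$. On the closed unit disc, its modulus is at most one and its real part has modulus at most $\pi/(4\operatorname{artanh}r)$. It therefore maps the disc into $\mathcal U$ when $r$ is close to one. So does a sufficiently long Taylor polynomial $g$, rescaled by a real factor so that $g(\iota)=\iota$. Then $\varphi(z)=p(g(1/z))$ satisfies (9).

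Let $Q^0$ have entries $\Lambda_{kl}$ on $Y^\circ\times Y^\circ$, together with $Q^0_{cs}=\gamma$ and $Q^0_{ji}=1$. Let $w$ be the indicator row of $Y^\circ$, and put $v=w(\mathcal I-Q^0)$ and $\rho=\sum_{k\in Y^\circ}\sigma_k$. Take $D$ as before, except that $D_{jj}=1+\rho$. By (6), the identities (7) hold for $Q^0$ with all powers of $z$ replaced by one.

The limit network has $Q=\varphi Q^0$ and noise spectrum $D$. Define the approximating networks by
$$\psi_n=z^{-4}\Bigl(\frac{1-z^{-2}}2\Bigr)^n,\qquad Q^n=Q+\psi_n\mathbf 1_jv,\qquad D_n=D-\rho|\psi_n|^2\mathbf 1_j\mathbf 1_j^T.$$
We have $\|\psi_n\|_1=1$, $\psi_n(\pm\iota)=1$ and $D_n\succ0$.

At $\gamma=0$, the $j$-th columns of $Q$ and $Q^n$ vanish, as do their rows outside $Y$. The principal minors of $\mathcal I-Q$ and $\mathcal I-Q^n$ are then principal minors of $\mathcal I-\varphi\Lambda$. By (9), they are bounded away from zero on $|z|\ge1$. The entries are bounded there uniformly in $n$, so a single small $\gamma>0$ makes all the networks causally well-posed.

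If a transfer function $a$ vanishes at $\pm\iota$, then $\|\psi_na\|_1\to0$. Indeed, $a/(1+z^{-2})$ has no pole on the circle. Moreover, by unimodality of the binomial coefficients,
$$\|(1+z^{-2})\psi_n\|_1=2^{1-n}\binom n{\lfloor n/2\rfloor}\to0.$$

Let $M=(\mathcal I-Q)^{-1}$. Both $vM-w$ and $(MDw^T)_O$ vanish at $\pm\iota$. The first of these facts gives, in $\|\cdot\|_1$,
$$(\mathcal I-Q^n)^{-1}=M(\mathcal I-\psi_n\mathbf 1_jvM)^{-1}=M(\mathcal I+\psi_n\mathbf 1_jw)+o(1).$$
Since $wDw^T=\rho$, the spectrum of the $n$-th network is
$$M\bigl(D+\psi_n\mathbf 1_jwD+\psi_n^*Dw^T\mathbf 1_j^T\bigr)M^*+o(1).$$
The second fact now gives $\|\Phi_n-\Phi\|_1\to0$.

Remove the self-loop at $j$, if there is one, as in Step 3. For every $n$, the transfer function on $i\to j$ then takes the value $(1+v_i)/(1-v_j)$ at $z=\iota$. This value is $2$ if $i\in Y$, $1-\gamma$ if $s=i$, and $1/(1+\gamma)$ if $s=j$. In the limit network, $Q_{ji}(\iota)=1$. Hence $Q_{ji}$ is not continuously identifiable. ∎
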